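# Continuous and Discretized Pursuit Learning Schemes: A Single Short Proof of Their ε-Optimality

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pursuit learning automaton shifts probability toward the action whose observed reward frequency is highest. Oommen and Agache arranged these automata into four schemes, according to whether the shift is continuous or discretized and whether it follows every response or only a reward. Their main theorem asserts that the schemes are ε-optimal. The traditional argument for such theorems has a gap, and the later repairs use either a vanishing learning parameter or submartingales and regular functions. In this paper we give one short proof for all four schemes, unmodified and with a fixed learning parameter. We run every automaton on the same random input, and read from that input a time after which any automaton with a small enough step pursues only optimal actions. The only limit theorem required is the strong law of large numbers, and the optimal action need not be unique.**

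***Index Terms*—Coupling, ε-optimality, learning automata, pursuit algorithms.**

## I. Introduction

A LEARNER who must choose repeatedly among actions of unknown value has to try each of them often enough before settling on one. A *learning automaton* (LA) does this by keeping a probability vector over the actions, drawing an action from it, and revising it in the light of the reward or penalty that follows. The usual standard of correctness is *ε-optimality*: with a sufficiently small learning step, the LA should settle on a best action with probability as near to unity as we wish. Narendra and Thathachar [7] give a general account of the subject.

Pursuit automata originate with Thathachar and Sastry [12], whose continuous reward–penalty scheme ($\mathrm{CP_{RP}}$) moves the vector toward the action with the best running estimate. Oommen and Lanctôt [9] devised a discretized reward–inaction scheme ($\mathrm{DP_{RI}}$). Oommen and Agache [8] supplied the remaining two combinations, $\mathrm{CP_{RI}}$ and $\mathrm{DP_{RP}}$, whose ε-optimality is the main theoretical claim of their paper [8, Theorems 8 and 11].

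Later, Martin and Tilak [5] found a gap in the traditional proofs. These show that the best action probably has the best estimate *at any one* late time, whereas convergence is deduced from its having the best estimate *at all* late times. Martin and Tilak repaired the analysis of $\mathrm{CP_{RP}}$ by letting the learning parameter decrease with time. Zhang *et al.* kept the parameter fixed, and treated an absorbing variant of the continuous scheme [13], the discretized scheme [14], [16], and their Bayesian relatives [15].

### A. Contribution of this Paper

We prove the ε-optimality of all four schemes at once. The apparent difficulty is a circular dependence: the estimates steer the sampling, and the sampling produces the estimates. We avoid it by drawing all the randomness first. From this input alone we define a finite time $T$, *before* a scheme or a step size is selected. The rest of the argument is deterministic, and shows that every pursuit automaton with $r$ actions and step at most $1/(3r^2T)$ converges correctly on that input.

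Several ingredients are borrowed. The outline, in which sufficient sampling gives correct estimates and correct estimates give convergence, is that of [12]. Drawing each action's responses in advance is the standard "stack of rewards" model [4, Sec. 4.6], and the use of the strong law in such problems goes back to Robbins [11]. Lamberton, Pagès, and Tarrès [2] used common random variables to compare two-action linear reward–inaction automata path by path. To our knowledge, what is new is the parameter-free time $T$, and the resulting pathwise proof for pursuit automata.

## II. Pursuit Algorithms

### A. The Four Schemes

A stationary environment has $r\ge 2$ actions $\alpha_1,\dots,\alpha_r$. Whenever $\alpha_i$ is chosen, it is rewarded with probability $d_i\in[0,1]$, independently of the past. The four schemes of [8] can be written as one algorithm.

**ALGORITHM PURSUIT**

**Parameters**

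- $s\in(0,1)$: the step. It is the learning parameter $\lambda$ in the continuous schemes, and $\Delta=1/(rN)$ in the discretized schemes with integer resolution $N$.
- $f(x)$: equal to $(1-s)x$ in the continuous schemes, and to $\max\{x-s,0\}$ in the discretized schemes.
- $\hat d_i(t)$: the fraction of rewards among the trials of $\alpha_i$ made before iteration $t$.

**Method**

**Initialize** $p_i(0)=1/r$ for all $i$, and try every action a fixed positive number of times.

**Repeat** for $t=0,1,2,\dots$

Step 1) Draw an action from $\mathbf P(t)=[p_1(t),\dots,p_r(t)]$ and observe the response.

Step 2) Let the *leader* $\alpha_m$ be an action with the largest $\hat d_i(t)$, ties being broken by any fixed rule. An *update* consists of setting

$$p_j(t+1)=f(p_j(t))\quad (j\ne m),\qquad p_m(t+1)=1-\sum_{j\ne m}p_j(t+1).$$

A reward–penalty scheme always updates. A reward–inaction scheme updates after a reward, and otherwise keeps $\mathbf P(t+1)=\mathbf P(t)$.

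Step 3) Include the response in the estimate of the chosen action.

**End Repeat**

**END ALGORITHM PURSUIT**

We shall not need to distinguish the schemes. In each of them every reward causes an update, and

$$\max\{x-s,0\}\le f(x)\le(1-s)x,\qquad 0\le x\le 1. \tag{1}$$

For the analysis, number the actions so that

$$d_1=\dots=d_k>d_{k+1}\ge\dots\ge d_r .$$

If all the actions are optimal there is nothing to prove, so we take $k<r$. In particular, $d_1>0$. Put

$$F_0(t)=0,\qquad F_i(t)=p_1(t)+\dots+p_i(t).$$

Then $F_k(t)$ is the probability of choosing an optimal action. The case treated in [8] is $k=1$.

### B. Existing Proofs

For $\mathrm{CP_{RI}}$, the proof in [8] takes a sampling estimate from [12], and then applies the submartingale convergence theorem and the weak law of large numbers. Its last step conditions on accurate estimates at a single time, and so is subject to the objection of [5]. For $\mathrm{DP_{RP}}$, the last step is delegated to a general theorem in [3].

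The repair in [5] combines Hoeffding's inequality with a comparison of moment generating functions and a summation over time. As its authors note, the series diverges when the step is fixed. The proofs in [13] and [16] first secure a high-probability condition on the estimates. They then establish a submartingale property, and bound the probability of correct absorption by the theory of regular functions. The next section uses none of these results.

## III. New Proof

### A. A Common Input for All the Automata

Take the following mutually independent random variables:

- $U_0,U_1,\dots$, uniform on $[0,1)$;
- for each $i$, a list $X_{i,1},X_{i,2},\dots$ of Bernoulli variables with mean $d_i$.

At iteration $t$, let the automaton choose $\alpha_i$ when

$$U_t\in I_i(t):=[F_{i-1}(t),F_i(t)).$$

Let the $n$th trial of $\alpha_i$, counting the initial trials, be rewarded when $X_{i,n}=1$. The interval $I_i(t)$ has length $p_i(t)$, and each choice and each response uses a previously unread variable. Every automaton therefore has its prescribed law. Moreover, after $n$ trials of $\alpha_i$, its estimate is

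$$\bar X_{i,n}=(X_{i,1}+\dots+X_{i,n})/n,$$

regardless of when those trials took place.

Let $J_i$ be the middle third of the initial interval $I_i(0)$, that is,

$$J_i=\left(\frac{i-1}{r}+\frac1{3r},\ \frac ir-\frac1{3r}\right).$$

By the strong law of large numbers, with probability 1,

$$\bar X_{i,n}\to d_i\quad\text{and}\quad U_t\in J_i\text{ for infinitely many }t,\qquad\text{for every }i. \tag{2}$$

Put $\theta=(d_k+d_{k+1})/2$. For an input satisfying (2), we define two finite numbers:

- $M$ is the least positive integer such that, for all $n\ge M$, we have $\bar X_{i,n}>\theta$ when $i\le k$ and $\bar X_{i,n}<\theta$ when $i>k$.
- $T$ is the least integer such that $U_0,\dots,U_{T-1}$ visit every $J_i$ at least $M$ times.

*Neither $M$ nor $T$ depends on the scheme or on its step.*

### B. Convergence of the Four Schemes

The first two theorems involve no probability. In both, we fix an input satisfying (2), and run any of the four schemes with a step

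$$s\le\frac1{3r^2T}. \tag{3}$$

*Theorem 1:* We have $J_i\subset I_i(t)$ for all $i$ and all $t\le T$. At every time $t\ge T$, the leader is optimal.

*Proof:* By (1), an update transfers at most $s$ from each other action to the leader. Hence each $F_i$ changes by at most $rs$ per iteration, and for $t\le T$,

$$|F_i(t)-i/r|\le rsT\le 1/(3r).$$

This gives $J_i\subset I_i(t)$. Thus every visit to $J_i$ before time $T$ is a trial of $\alpha_i$, and each action has been tried at least $M$ times before $T$. By the definition of $M$, at every $t\ge T$ the optimal actions have estimates above $\theta$, and the others have estimates below $\theta$. ∎

*Theorem 2:* $F_k(t)\to1$ as $t\to\infty$.

*Proof:* By Theorem 1 and (1), every update at a time $t\ge T$ gives

$$1-F_k(t+1)=\sum_{j>k}f(p_j(t))\le(1-s)\,(1-F_k(t)). \tag{4}$$

It therefore suffices to show that there are infinitely many rewards. By (4), $F_k$ is nondecreasing from time $T$ on, so

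$$J_1\subset I_1(T)\subset[0,F_k(t))\qquad\text{for all }t\ge T.$$

Each of the infinitely many later visits to $J_1$ thus selects an optimal action. Some optimal action is therefore chosen infinitely often, and its whole list is read. That list contains infinitely many rewards, because its averages tend to $d_1>0$. ∎

The main theorem now follows from the finiteness of $T$.

*Theorem 3 (ε-optimality):* For every stationary environment and every $\delta\in(0,1)$, there is an $s^*>0$ such that each of $\mathrm{CP_{RP}}$, $\mathrm{CP_{RI}}$, $\mathrm{DP_{RP}}$, and $\mathrm{DP_{RI}}$, run with any step $s\le s^*$, satisfies

$$\Pr\Big[\lim_{t\to\infty}F_k(t)=1\Big]>1-\delta. \tag{5}$$

Consequently, for each such $s$ and each $\varepsilon>0$, there is a $t_0<\infty$ such that

$$\Pr\big[F_k(t)>1-\varepsilon\ \text{ for all }t\ge t_0\big]>1-\delta. \tag{6}$$

*Proof:* The random variable $T$ is finite with probability 1. Choose an integer $\tau$ with $\Pr[T\le\tau]>1-\delta$, and put $s^*=1/(3r^2\tau)$. When $T\le\tau$, every $s\le s^*$ satisfies (3), so Theorem 2 gives (5). The events in (6) increase with $t_0$, and their union contains the event in (5). This gives (6). ∎

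For the discretized schemes, the condition $s\le s^*$ reads $N\ge3r\tau$. All their action probabilities are multiples of $\Delta$. Taking $\varepsilon=\Delta$ in (6) therefore shows that, with probability greater than $1-\delta$, $F_k(t)$ reaches exactly 1 in finite time and stays there.

## IV. Quantitative Results and Comparison

The proof of ε-optimality is complete. We now compare its conclusion with the statement in [8], and show that it also yields an explicit step size.

### A. The Order of the Quantifiers

Theorem 3 controls all late times simultaneously, allows several optimal actions, and has an $s^*$ that does not depend on $\varepsilon$. It does let $t_0$ depend on $s$, and $s^*$ on $\delta$. As printed, [8, Theorem 8] chooses $\lambda^*$ and $t_0$ ahead of $\lambda$, $\delta$, and $\varepsilon$. That wording cannot be taken literally, because both dependencies are necessary. For the first, $F_k(t)\le k/r+rst$, so no single $t_0$ serves all small steps. The second is a consequence of the following result.

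*Theorem 4:* Let $r=2$ and $0<d_2<d_1<1$. For each of the four schemes and every fixed step, there is a positive probability that $p_1(t)\le1/2$ for all $t$.

*Proof:* With positive probability, all the initial trials of $\alpha_1$ are penalized and all those of $\alpha_2$ are rewarded. On this event, $\alpha_2$ remains the leader for as long as $\alpha_1$ is not chosen.

Let $y_t$ be the value that $p_1(t)$ would take if $\alpha_2$ were chosen at every iteration, and let $R_t$ count the rewards in the first $t$ iterations of that run. Both depend only on the lists. By (1), $y_t\le(1-s)^{R_t}/2$. Since $R_t/t\to d_2>0$ almost surely, $\sum_t y_t<\infty$. Given the lists, the probability that $U_t\ge y_t$ for all $t$ is therefore $\prod_t(1-y_t)>0$. When this happens, the automaton does choose $\alpha_2$ at every iteration, and $p_1(t)=y_t\le1/2$. ∎

### B. An Explicit Step Size

Since $T$ is defined from independent variables, its tail can be estimated without reference to any automaton. We use two standard inequalities.

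- An average of $j$ independent Bernoulli variables exceeds its mean by $a>0$ or more with probability at most $e^{-2ja^2}$, and the same bound holds for falling short by $a$ or more [1].
- A binomial variable with mean $\mu$ is at most $\mu/2$ with probability at most $e^{-\mu/8}$ [6, Ch. 4].

*Theorem 5:* Let $h=d_k-d_{k+1}$, and let $n$ be an integer with

$$n>\frac2{h^2}\ln\frac{5r}{h^2\delta}.$$

Then Theorem 3 holds with $s^*=1/(36r^3n)$.

*Proof:* Each $d_i$ is at distance at least $h/2$ from $\theta$. The first inequality, together with $1-e^{-h^2/2}\ge h^2/4$, gives

$$\Pr[M>n]\le r\sum_{j\ge n}e^{-jh^2/2}\le\frac{4r}{h^2}e^{-nh^2/2}.$$

Let $\tau=12rn$. The number of visits to $J_i$ before time $\tau$ is binomial with mean $4n$, so it is less than $n$ with probability at most $e^{-n/2}$. If $M\le n$ and every $J_i$ receives at least $n$ visits, then $T\le\tau$. Since $h\le1$,

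$$\Pr[T>\tau]\le\frac{4r}{h^2}e^{-nh^2/2}+re^{-n/2}\le\frac{5r}{h^2}e^{-nh^2/2}<\delta.$$

This $\tau$ may thus be used in the proof of Theorem 3. ∎

We make no claim that this bound is sharp.

## V. Conclusion

Earlier proofs of ε-optimality for pursuit automata follow the estimates and the action probabilities as interacting random processes. Here we have applied the strong law to the input instead, and then followed each automaton along a fixed path. The estimates are then controlled at all late times automatically, so the gap identified in [5] does not arise. The proof needs no martingales, regular functions, concentration inequalities, added absorbing barriers, or decreasing steps. Because it uses only what the four schemes have in common, it does not explain the differences in speed observed experimentally in [8].

## References

[1] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

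[2] D. Lamberton, G. Pagès, and P. Tarrès, "When can the two-armed bandit algorithm be trusted?," *Ann. Appl. Probab.*, vol. 14, no. 3, pp. 1424–1454, 2004.

[3] J. K. Lanctôt, "Discrete estimator algorithms: A mathematical model of computer learning," M.Sc. thesis, Carleton Univ., Ottawa, ON, Canada, 1989.

[4] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge, U.K.: Cambridge Univ. Press, 2020.

[5] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, no. 3, pp. 795–805, 2012.

[6] M. Mitzenmacher and E. Upfal, *Probability and Computing*. Cambridge, U.K.: Cambridge Univ. Press, 2005.

[7] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Englewood Cliffs, NJ: Prentice-Hall, 1989.

[8] B. J. Oommen and M. Agache, "Continuous and discretized pursuit learning schemes: Various algorithms and their comparison," *IEEE Trans. Syst., Man, Cybern. B*, vol. 31, no. 3, pp. 277–287, 2001.

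[9] B. J. Oommen and J. K. Lanctôt, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[10] K. Rajaraman and P. S. Sastry, "Finite time analysis of the pursuit algorithm for learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 26, no. 4, pp. 590–598, 1996. (An earlier use of Hoeffding's inequality for explicit bounds of the kind in Theorem 5; see the critique in [5].)

[11] H. Robbins, "Some aspects of the sequential design of experiments," *Bull. Amer. Math. Soc.*, vol. 58, pp. 527–535, 1952.

[12] M. A. L. Thathachar and P. S. Sastry, "Estimator algorithms for learning automata," in *Proc. Platinum Jubilee Conf. Syst. Signal Process.*, Bangalore, India, 1986, pp. 29–32.

[13] X. Zhang, O.-C. Granmo, B. J. Oommen, and L. Jiao, "A formal proof of the ε-optimality of absorbing continuous pursuit algorithms using the theory of regular functions," *Appl. Intell.*, vol. 41, no. 3, pp. 974–985, 2014.

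[14] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, no. 1, pp. 284–294, 2020.

[15] X. Zhang, B. J. Oommen, and O.-C. Granmo, "The design of absorbing Bayesian pursuit algorithms and the formal analyses of their ε-optimality," *Pattern Anal. Appl.*, published online 2016.

[16] X. Zhang, B. J. Oommen, O.-C. Granmo, and L. Jiao, "A formal proof of the ε-optimality of discretized pursuit algorithms," *Appl. Intell.*, published online 2015, doi: 10.1007/s10489-015-0670-1.
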